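# A necessary and sufficient condition for moment-based doubly robust inference on a counterfactual mean

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that the propensity score lies in one function class or the outcome regression lies in another, and that the analyst does not know which. We ask which pairs of classes allow uniformly valid root-$n$ inference on a counterfactual mean. The outcome is bounded, positivity holds and the covariate distribution is unrestricted. The classes are bounded away from zero and one but otherwise arbitrary. We answer the question for moment-based procedures, whose guarantees use only the uniform accuracy of adaptively chosen sample averages. Such procedures can achieve bias $o(n^{-1/2})$ if and only if an offset Rademacher complexity of each class is $o(n^{1/2})$. The condition is unchanged if the analyst is told which class is correct, and one iterative targeting scheme succeeds whenever any moment-based procedure does. Under the same condition and a lower bound on the outcome variance, a sequentially targeted estimator gives uniformly valid Wald intervals from independent observations. No claim of computational efficiency is made. Examples show that necessity can fail for unrestricted estimators, and that knowing which class is correct can be indispensable when the covariate distribution is known.

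*Some key words:* Doubly robust inference; Empirical process; Offset Rademacher complexity; Statistical query; Targeted estimation.

## 1. INTRODUCTION

A doubly robust estimator remains consistent when one of its two nuisance estimators converges to the wrong limit. With data-adaptive nuisance estimators, its confidence interval usually loses its coverage. To repair this, van der Laan (2014) and Benkeser et al. (2017) added score equations built from low-dimensional regressions on the fitted nuisance functions. Benkeser et al. also found that their additive one-step correction requires knowledge of which nuisance estimator is consistent, whereas iterative targeting does not. Related corrections were developed by Dukes et al. (2024), Bonvini et al. (2024) and van der Laan et al. (2024). All of these results place conditions on regressions given both fitted and true nuisance functions. Convergence rates of the fits cannot replace such conditions (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024).

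A second literature starts from a class containing the correct nuisance function. It covers sparse models (Athey et al., 2018; Bradic et al., 2019; Tan, 2020) and convex classes (Hirshberg & Wager, 2021). The work closest to ours is that of Gu et al. (2026) and Gu (2026). They showed that, for a general class, the stochastic part of the remainder can be reduced to the squared critical radius of its local Rademacher complexity. The first paper uses the outcome class, and the one-learner estimator of the second requires knowledge of which nuisance function is better approximated. Their lower bounds, and those of Hu & Simchi-Levi (2026), apply to all estimators but concern least favourable classes with given error budgets. They do not say what is possible for the particular classes an analyst has chosen.

This leaves three questions.

1. For which pairs of classes is doubly robust inference possible?
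2. Does it help to know which class is correct?
3. Can some other correction succeed where iterative targeting fails?

We answer them for the moment-based procedures defined in § 2·2. For question 1, Theorem 1 bounds the attainable bias from above and below by the same complexity, up to a change of its scale parameter and an additive term of order $n^{-1}\log n$. The bounds hold for every pair of classes bounded away from zero and one, without convexity, smoothness, sparsity or a Donsker condition. It follows that the answer to questions 2 and 3 is no, as far as negligible bias is concerned.

The main new ingredient is the lower bound. It builds a least favourable prior inside an arbitrary class by maximizing over exponential tilts. Section 4 turns the condition into confidence intervals, and § 5 examines estimators that are not moment-based.

## 2. DOUBLY ROBUST ESTIMATION

### 2·1. *Notation and background*

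The data unit is $O=(W,A,Y)\sim P_0$, with covariate $W\in\mathcal W$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Write $g_P(w)=\mathrm{pr}_P(A=1\mid W=w)$ and $\bar Q_P(w)=E_P(Y\mid A=1,W=w)$. A subscript zero denotes evaluation at $P_0$. The target is
$$\Psi(P)=E_P\{\bar Q_P(W)\},\qquad \psi_0=\Psi(P_0).$$
The average treatment effect is a difference of two such parameters. Outcomes of untreated units play no role, so we set $Y=0$ when $A=0$. We write $Ph=\int h\,dP$ and let $P_n$ be the empirical distribution of $n\geqslant2$ observations.

Fix $\kappa\in(0,1/4]$, and let $\mathcal M_0$ contain all $P$ with $\kappa\leqslant g_P\leqslant1-\kappa$. Let $\mathcal G$ and $\mathcal Q$ be known nonempty classes of functions from $\mathcal W$ to $[\kappa,1-\kappa]$, possibly depending on $n$. The two singly robust models are
$$\mathcal M_1=\{P\in\mathcal M_0:g_P\in\mathcal G\},\qquad \mathcal M_2=\{P\in\mathcal M_0:\bar Q_P\in\mathcal Q\}.$$
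Membership is understood up to null sets, and suprema and approximate minimizers are assumed measurable. Neither model restricts the covariate distribution. Doubly robust inference means inference over $\mathcal M_1\cup\mathcal M_2$.

To treat the two nuisance functions alike, put
$$\mathcal F_1=\{\kappa/g:g\in\mathcal G\},\quad \mathcal F_2=\mathcal Q,\quad f_{1,0}=\kappa/g_0,\quad f_{2,0}=\bar Q_0 .$$
For a pair $f=(f_1,f_2)$ of functions with values in $[0,1]$, define
$$r_1=\kappa-Af_1(W),\qquad r_2=A\{Y-f_2(W)\},\qquad \phi_f=f_2(W)+f_1(W)r_2/\kappa .$$
Here $\phi_f$ is the augmented inverse probability weighted estimating function (Robins et al., 1994). The residuals lie in $[-1,1]$ and satisfy
$$E_{P_0}(r_k\mid W)=g_0(f_{k,0}-f_k)\qquad(k=1,2).\tag{1}$$
Let $f^{(j)}$ be $f$ with its $j$th component replaced by $f_{j,0}$. Direct calculation gives
$$\phi_f=\phi_{f^{(j)}}-(f_{j,0}-f_j)\,r_{3-j}/\kappa,\qquad E_{P_0}(\phi_{f^{(j)}}\mid W)=\bar Q_0(W).\tag{2}$$

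### 2·2. *Moment-based procedures*

Kernel smoothing, empirical risk minimization and the fluctuation steps of targeted estimation are all computed from sample averages. They are commonly analysed by bounding, for suitable classes $\mathcal H$,
$$\mathcal E_n(P,\mathcal H)=E_P\sup_{h\in\mathcal H}|(P_n-P)h|,$$
where the observations are independent draws from $P$, and then arguing deterministically. The following definition describes what such an analysis can establish. It adapts the statistical query model (Kearns, 1998; Feldman, 2017), replacing the count of queries by an empirical process budget.

A *moment-based procedure* is a deterministic rule with a fixed finite number of rounds. In round $l$ it uses earlier replies to choose a class $\mathcal H_l$ of bounded functions of $o$, and it receives a number $a_l(h)$ for each $h\in\mathcal H_l$. Finally it outputs a bounded function $\phi$. A reply is *compatible* with $P$ if $|a_l(h)-Ph|\leqslant1$. The tolerance 1 is only a normalization, since each function may be rescaled.

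DEFINITION 1. *A procedure has bias at most $b$ on $\mathcal M$ at precision $(n,K)$ if the following hold for every $P\in\mathcal M$.*

(i) *Whenever the replies before round $l$ are compatible with $P$, we have $\mathcal E_n(P,\mathcal H_1\cup\dots\cup\mathcal H_l)\leqslant1/K$.*

(ii) *Whenever all replies are compatible with $P$, we have $|P\phi-\Psi(P)|\leqslant b$.*

*The infimum of $b$ over all procedures is denoted by $b_n(\mathcal M,K)$.*

Condition (i) ensures that sample averages would be compatible with probability at least $1-1/K$, had the queried functions been fixed in advance. The output may be a constant, which is then a point estimate, or an estimating function to be averaged over fresh data. The classes may be infinite, and there is no charge for computation or for adaptivity. An argument that uses only $\sup_{\mathcal H}|(P_n-P)h|=O_p\{\mathcal E_n(P,\mathcal H)\}$ corresponds to allowing every fixed $K$.

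### 2·3. *Complexity of a nuisance class*

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For $\gamma\in(0,1]$, define
$$\mathcal C_n(\mathcal F,\gamma)=\sup_{w\in\mathcal W^n,\ z\in[0,1]^n}\log E\sup_{f\in\mathcal F}\exp\sum_{i=1}^n\Big[\gamma\sigma_i\{f(w_i)-z_i\}-4\gamma^2\{f(w_i)-z_i\}^2\Big].\tag{3}$$
This nonnegative quantity is an exponential form of the offset Rademacher complexity of Liang et al. (2015).

If $N(\delta)$ is the largest $\delta$-covering number of $\mathcal F$ over all empirical $L^2$ norms, Appendix B shows that, for a universal constant $L$ and every $\delta>0$,
$$\mathcal C_n(\mathcal F,\gamma)\leqslant L\Big[\log N(\delta)+n\delta^2+n^{1/2}\int_0^\delta\{\log N(x)\}^{1/2}dx\Big].\tag{4}$$
Taking $\delta$ to be a small multiple of $n^{-1/4}$ shows that $\mathcal C_n=o(n^{1/2})$ for every fixed class with a finite uniform entropy integral.

## 3. A NECESSARY AND SUFFICIENT CONDITION

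### 3·1. *Main result*

THEOREM 1. *In the setting of § 2·1 the following hold, with constants that do not depend on $n$, $\mathcal G$ or $\mathcal Q$.*

(i) *For every $\gamma\in(0,1]$ there is $K=K(\kappa,\gamma)$ such that*
$$b_n(\mathcal M_j,K)\geqslant\frac{\mathcal C_n(\mathcal F_j,\gamma)-33}{16n}\qquad(j=1,2).$$

(ii) *For every $K\geqslant1$ there is $L=L(\kappa,K)$ such that, with $\gamma=\kappa/(256K)$,*
$$b_n(\mathcal M_1\cup\mathcal M_2,K)\leqslant L\,\frac{\max_j\mathcal C_n(\mathcal F_j,\gamma)+\log n}{n}.$$
*The targeting procedure of § 3·2 attains this bound.*

COROLLARY 1. *The following statements are equivalent.*

(a) *For every $K\geqslant1$, both $b_n(\mathcal M_1,K)$ and $b_n(\mathcal M_2,K)$ are $o(n^{-1/2})$.*

(b) *For every $K\geqslant1$, $b_n(\mathcal M_1\cup\mathcal M_2,K)=o(n^{-1/2})$.*

(c) *For every $\gamma\in(0,1]$, both $\mathcal C_n(\mathcal F_1,\gamma)$ and $\mathcal C_n(\mathcal F_2,\gamma)$ are $o(n^{1/2})$.*

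Indeed, (a) implies (c) by Theorem 1(i), (c) implies (b) by Theorem 1(ii), and (b) implies (a) by inclusion. The two procedures in (a) may be unrelated, and each may behave arbitrarily outside its own model. Their existence is enough to guarantee that one targeted procedure works on both models.

The corollary also clarifies the role of the rate $n^{-1/4}$. By Lemma 3 in Appendix B, (c) implies that least squares estimates a correctly specified nuisance function at rate $o_p(n^{-1/4})$. Learnability at that rate is therefore necessary for (a).

It is not sufficient. Let $\mathcal W$ be infinite, and let $\mathcal Q$ consist of all functions within $\epsilon=n^{-1/3}$ of $1/2$. The constant fit has error at most $n^{-1/3}$, but $\mathcal C_n(\mathcal Q,\gamma)\geqslant n(\gamma\epsilon-4\gamma^2\epsilon^2)$, which is of order $n^{2/3}$. This agrees with the structure-agnostic lower bounds cited in § 1.

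### 3·2. *Iterative targeting*

The procedure fluctuates both fits along differences between a member of either class and the corresponding current fit. Its stopping argument follows those used for multicalibration (Hébert-Johnson et al., 2018). Put $\theta=\kappa/8$, and let $b\geqslant1/n$ be the constant specified in Appendix B.

*Step* 1. Set $f_1=f_2=1/2$.

*Step* 2. Form $\mathcal U=\{f-f_j:f\in\mathcal F_j,\ j=1,2\}$, and set $s(u)=\theta+b$ for each $u\in\mathcal U$.

*Step* 3. Repeat $\lceil\log_2(n+1)\rceil$ times: query $u^2/\{2s(u)\}$ for all $u\in\mathcal U$ and, on receiving the reply $a$, replace $s(u)$ by $b+2\theta s(u)\max(a+1,0)$.

*Step* 4. Query $r_ku/s(u)$ for all $u\in\mathcal U$ and $k=1,2$. If all replies lie in $[-2,2]$, output $\phi_{(f_1,f_2)}$.

*Step* 5. Otherwise choose $(k,u)$ whose reply lies outside $[-2,2]$, and let $\eta$ be the sign of that reply. Replace $f_k$ by $f_k+\eta\theta u$, truncated to $[0,1]$, and return to Step 2. After $\lfloor2n/\kappa\rfloor+1$ cycles, stop in any case.

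Step 3 calibrates the tolerance for each direction to its norm. Step 4 then checks four families of score equations. For the correct class, one family forces the corresponding fit towards the truth by (1), and another bounds the remainder in (2). Every update reduces the risk of the fit it changes, so directions taken from the wrong class cannot prevent convergence.

## 4. DOUBLY ROBUST INFERENCE VIA SEQUENTIAL TARGETING

Definition 1 does not charge for reuse of the data, so Theorem 1(ii) does not by itself give a confidence interval. We now construct one from independent observations. The construction combines defensive forecasting (Vovk et al., 2005), the conditional Rademacher averages used in transductive online learning (Cesa-Bianchi & Shamir, 2011) and online one-step estimation (Luedtke & van der Laan, 2016).

Fix $\gamma=\kappa/128$. Let $\hat f_1$ and $\hat f_2$ be any initial fits with values in $[0,1]$, independent of $O_1,\dots,O_n$. For $y\in\mathbb R^n$ put
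$$\Phi_j(y)=\sup_{f\in\mathcal F_j}\sum_{i=1}^n\big\{\gamma y_i(f-\hat f_j)(W_i)-4\gamma^2(f-\hat f_j)^2(W_i)\big\}.$$
We assign fitted values $(f_{1i},f_{2i})$ to unit $i$ before looking at $(A_i,Y_i)$, and denote the resulting residuals by $r_{1i}$ and $r_{2i}$. For $j,k\in\{1,2\}$ and $\eta=\pm1$, define
$$S_i^{jk\eta}=\frac{E_\sigma\exp\Phi_j(\eta r_{k1},\dots,\eta r_{ki},\sigma_{i+1},\dots,\sigma_n)}{E_\sigma\exp\Phi_j(\sigma)},$$
$$T_i^{jk\eta}=\exp\sum_{l\leqslant i}\Big[\gamma\eta r_{kl}\{\hat f_j(W_l)-f_{jl}\}-\gamma^2\{\hat f_j(W_l)-f_{jl}\}^2\Big].$$
Let $V_i$ be the sum of these sixteen quantities, so that $V_0=16$. Let $\mathcal P$ be the set of probability vectors $p=(p_{00},p_{10},p_{11})$ on the values $(0,0)$, $(1,0)$ and $(1,1)$ of $(A,Y)$ such that $p_{10}+p_{11}\geqslant\kappa$. For $i=1,\dots,n$, proceed as follows.

*Step* 1. Associate with each $p\in\mathcal P$ the fitted values $\kappa/(p_{10}+p_{11})$ and $p_{11}/(p_{10}+p_{11})$. Let $v_i(p)\in\mathbb R^3$ list the values that $V_i$ would then take at the three points.

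*Step* 2. Find $p\in\mathcal P$ such that $\langle v_i(p),p'-p\rangle\leqslant0$ for all $p'\in\mathcal P$, and take $(f_{1i},f_{2i})$ to be its fitted values.

*Step* 3. Read $(A_i,Y_i)$ and compute $V_i$.

The estimator is $\psi_n=n^{-1}\sum_i(f_{2i}+f_{1i}r_{2i}/\kappa)$.

THEOREM 2. *Step 2 always has a solution. Suppose that $P_0\in\mathcal M_j$, condition on the initial fits, and put $\Gamma=nP_0(\hat f_j-f_{j,0})^2$ and $d_i=f_{j,0}(W_i)-f_{ji}$. Then*
$$n(\psi_n-\psi_0)=\sum_{i=1}^n\{\bar Q_0(W_i)-\psi_0\}+M_n+R_n .$$
*Given the covariates, $M_n$ is a sum of $n$ martingale differences bounded by $1+1/\kappa$. For some $L=L(\kappa)$ and all $t>0$,*
$$\mathrm{pr}\Big[|R_n|+\sum_{i=1}^nd_i^2>L\{\mathcal C_n(\mathcal F_j,\gamma)+\Gamma+t\}\Big]\leqslant18e^{-t}.$$

Nothing is assumed about the other initial fit, which need not have a limit. The conditional variance of $M_n$ may therefore fail to stabilize, so we studentize over blocks, as in Ibragimov & Müller (2010).

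Under condition (c), put $\bar C=\max_j\mathcal C_n(\mathcal F_j,\gamma)+\log(n+1)+5$, and choose integers $B\to\infty$ with $B^2\bar C=o(n^{1/2})$. Form $B+1$ blocks of size $m=\lfloor n/(B+1)\rfloor$. On the first block, obtain $\hat f_1$ and $\hat f_2$ by minimizing, to within $1/m$, the averages of
$$Af^2-2\kappa f\quad(f\in\mathcal F_1),\qquad A(Y-f)^2\quad(f\in\mathcal F_2).\tag{5}$$
Apply the sequential estimator to each remaining block. Let $\psi_n^*$ and $s_n^2$ be the sample mean and sample variance of the $B$ estimates, and let $z_\beta$ denote the $\beta$ quantile of the standard normal distribution.

COROLLARY 2. *Suppose that any of the conditions in Corollary 1 holds, and fix $v_0>0$. Uniformly over $P_0\in\mathcal M_1\cup\mathcal M_2$ with $E_{P_0}\{\mathrm{var}(Y\mid A=1,W)\}\geqslant v_0$, the interval $\psi_n^*\pm z_{1-\alpha/2}s_nB^{-1/2}$ has coverage tending to $1-\alpha$ and length $O_p(n^{-1/2})$. On $\mathcal M_1\cap\mathcal M_2$, $\psi_n^*$ is asymptotically linear with the nonparametric efficient influence function $\phi_{(f_{1,0},f_{2,0})}-\psi_0$.*

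## 5. UNRESTRICTED ESTIMATORS

### 5·1. *Necessity beyond moment-based procedures*

For convex classes, the lower bound extends to every estimator whose accuracy survives weak dependence. Call a possibly dependent sample *$K$-regular for $P$* if each observation has law $P$ and, for every class $\mathcal H$ of bounded functions,
$$E\sup_{h\in\mathcal H}|(P_n-P)h|\leqslant K\mathcal E_n(P,\mathcal H).$$

THEOREM 3. *Let $j=1$ and $\mathcal G$ be convex, or let $j=2$ and $\mathcal Q$ be convex. For every $\gamma\in(0,1]$ there is $K=K(\kappa,\gamma)$ with the following property. If an estimator is within $b$ of $\Psi(P)$ with probability at least $0.95$, for every $P\in\mathcal M_j$ and every sample that is $K$-regular for $P$, then $b\geqslant\{\mathcal C_n(\mathcal F_j,\gamma)-33\}/(32n)$.*

Estimators that exploit exact independence, such as those of Robins et al. (2008), are not covered by either lower bound, and some restriction of this kind is unavoidable. Let $\mathcal W$ have $k=\lceil n^{4/5}\rceil$ points, and let $\mathcal Q$ consist of all functions within $\epsilon=n^{-7/20}$ of $1/2$. A balanced design and Jensen's inequality show that $\mathcal C_n/n$ is at least of order $\epsilon(k/n)^{1/2}=n^{-9/20}$. Now impute for each unit the mean treated outcome at its covariate value, or $1/2$ if there is none. On $\mathcal M_2$, empty cells contribute expected absolute error at most $\epsilon k/\{\kappa(n-1)\}=o(n^{-1/2})$, and the remaining error is $O_p(n^{-1/2})$.

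### 5·2. *A known covariate distribution*

The passage from single to double robustness can fail for all estimators once the covariate distribution is restricted.

PROPOSITION 1. *Let $W$ be known to be uniform on $[0,1]$, and let $0<\epsilon\leqslant1/4$. Take $\mathcal G=\{1/2\}$, and let $\mathcal Q$ consist of the functions within $\epsilon$ of $1/2$ that have integral $1/2$. Each singly robust model has an unbiased estimator with variance at most $1/n$. On their union, every estimator has worst-case probability at least $1/2$ of an error of $\epsilon/4$ or more.*

*Proof.* The unbiased estimators are $2P_n(AY)$ and $1/2$. Divide $[0,1]$ into $N$ equal cells. Let $\zeta(w)$ equal an independent uniform sign on the first half of each cell and the opposite sign on the second half. Take a binary outcome with $g=1/2+\zeta/4$ and $\bar Q=1/2+\epsilon\zeta$, so that $\bar Q\in\mathcal Q$ and $\Psi=1/2$. Given covariates in distinct cells, the mixture over $\zeta$ agrees with the law for $g=1/2$ and $\bar Q=1/2+\epsilon/2$, which has $\Psi=1/2+\epsilon/2$. The total variation distance is therefore at most $n^2/N$. Letting $N\to\infty$ completes the proof. $\square$

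## 6. CONCLUDING REMARKS

For moment-based procedures with an unrestricted covariate distribution, the possibility of doubly robust inference is a property of each nuisance class separately, and iterative targeting achieves it whenever it is possible. This gives a general form to the preference for targeting expressed by Benkeser et al. (2017). The fluctuation directions here range over entire classes, so the procedures may be expensive. We have not implemented them.

Two problems remain open. We do not know whether singly robust root-$n$ inference in each model implies doubly robust root-$n$ inference when both the estimators and the covariate distribution are unrestricted. We also do not know the analogue of condition (c) for longitudinal treatments.

## APPENDIX A

### *Lower bounds*

Throughout this appendix, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. Fix $j$, $\gamma$ and $c<\mathcal C_n(\mathcal F_j,\gamma)$. We may assume $c>33$. Choose $w$, $z$ and functions $f_\sigma\in\mathcal F_j$ such that
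$$x=\gamma\{f_\sigma(w_i)-z_i\}_{i\leqslant n},\qquad \Phi=\langle\sigma,x\rangle-4\|x\|^2$$
satisfy $\log Ee^\Phi\geqslant c$.

If $j=2$, put $v=x$. If $j=1$, put $g_i=\kappa/f_\sigma(w_i)$ and $v_i=\gamma\kappa\{g_i-\kappa/\max(z_i,\kappa)\}$. Since $f_\sigma\geqslant\kappa$, in both cases $\|v\|\leqslant\|x\|$.

*A sub-Gaussian prior.* The following choice of tilt resembles the mean-field variational problems of Chatterjee & Dembo (2016). Define
$$\Lambda(\tau,\tau')=\log E\exp(\Phi+\langle\tau,v\rangle+\langle\tau',\sigma\rangle).$$
Since $v$ and $\sigma$ are bounded, $\Lambda(\tau,\tau')-\|\tau\|^2-\|\tau'\|^2$ attains its maximum over $\mathbb R^{2n}$. Fix a maximizer $(\tau,\tau')$, and let $\rho$ be the corresponding tilted law of $\sigma$. Comparison with $(0,0)$ and with $(\tau+s,\tau'+s')$ gives
$$\Lambda(\tau,\tau')\geqslant c+\|\tau\|^2+\|\tau'\|^2,\tag{A1}$$
$$E_\rho\exp(\langle s,v-2\tau\rangle+\langle s',\sigma-2\tau'\rangle)\leqslant\exp(\|s\|^2+\|s'\|^2).\tag{A2}$$
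Thus $(v,\sigma)$ is sub-Gaussian under $\rho$, with mean $(2\tau,2\tau')$.

Draw $\sigma$ and $\sigma'$ independently from $\rho$, with $x$ and $v$ determined by $\sigma$. Let $\xi$ be $\sigma-\sigma'$ with its coordinate average subtracted. Then $\xi$ has a symmetric law, $\sum_i\xi_i=0$ and $|\xi_i|\leqslant4$.

LEMMA 1. *With probability at least $0.85$, $\langle\xi,x\rangle\geqslant c-33$.*

*Proof.* For every $y$,
$$\rho(\Phi+\langle\tau,v\rangle<y)\leqslant e^{y-\Lambda(\tau,\tau')}Ee^{\langle\tau',\sigma\rangle}\leqslant \exp\{y-\Lambda(\tau,\tau')+\|\tau'\|^2/2\},$$
where the expectation is under uniform signs. By (A1), except with probability $e^{-3}$,
$$\Phi+\langle\tau,v\rangle\geqslant c+\|\tau\|^2+\|\tau'\|^2/2-3 .$$
By (A2) and independence, except with probability $e^{-3}$, we have $\langle\sigma',x\rangle\leqslant2\langle\tau',x\rangle+\|x\|^2+3$. When both inequalities hold,
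$$\langle\sigma-\sigma',x\rangle\geqslant c-6+3\|x\|^2+(\|\tau\|^2-\langle\tau,v\rangle)+(\|\tau'\|^2/2-2\langle\tau',x\rangle)\geqslant c-6+\tfrac34\|x\|^2 .$$
The last step bounds the two brackets below by $-\|x\|^2/4$ and $-2\|x\|^2$.

By (A2), $\sum_i(\sigma_i-\sigma_i')$ has variance at most $4n$, so its absolute value is at most $9n^{1/2}$ except with probability $4/81$. Subtracting the coordinate average then changes the inner product by at most $9\|x\|\leqslant3\|x\|^2/4+27$. Finally, $2e^{-3}+4/81<0.15$. $\square$

*Two random distributions.* Define $P^+$ and $P^-$ on the $3n$ labelled atoms $(w_i,0,0)$, $(w_i,1,0)$ and $(w_i,1,1)$. Their masses, multiplied by $n$, are as follows.

| | $(w_i,0,0)$ | $(w_i,1,0)$ | $(w_i,1,1)$ |
|---|---|---|---|
| $j=1$ | $1-g_i$ | $g_i/2\mp\kappa\xi_i/16$ | $g_i/2\pm\kappa\xi_i/16$ |
| $j=2$ | $1/2\pm\xi_i/16$ | $\{1-f_\sigma(w_i)\}/2$ | $f_\sigma(w_i)/2$ |

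Every entry lies in $[\kappa/4,1]$. For $j=1$ the propensity score is $\kappa/f_\sigma\in\mathcal G$. For $j=2$ the outcome regression is $f_\sigma\in\mathcal Q$ and the propensity score lies in $[2/5,2/3]$. Hence $P^\pm\in\mathcal M_j$, even if some of the $w_i$ coincide. The two laws have a common mean $\bar P$.

Use $\Psi(P)=P(AY/g_P)$ for $j=1$ and $\Psi(P)=P\bar Q_P$ for $j=2$. In both cases, $\Psi(P^+)-\Psi(P^-)=\sum_i\xi_if_\sigma(w_i)/(8n)$. For any fixed $\phi$, the difference $(P^+-P^-)\phi$ is a fixed linear function of $\xi$. Therefore
$$D_\phi=\{\Psi(P^+)-P^+\phi\}-\{\Psi(P^-)-P^-\phi\}=\frac{\langle\xi,x\rangle}{8n\gamma}+\langle\xi,u\rangle$$
for a nonrandom vector $u$. By symmetry, the last term is nonnegative with probability at least $1/2$. Lemma 1 now gives
$$\mathrm{pr}\{D_\phi\geqslant(c-33)/(8n)\}\geqslant0.35.\tag{A3}$$

*Comparison with the empirical process.* Enumerate the atoms as $o_a$, let $\tilde h$ be the unweighted average of the $h(o_a)$, and let the $\epsilon_a$ be independent uniform signs. Put
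$$\beta(\mathcal H)=n^{-1}E\sup_{h\in\mathcal H}\Big|\sum_a\epsilon_a\{h(o_a)-\tilde h\}\Big| .$$
We claim that, for some $L_1=L_1(\kappa,\gamma)$ and every law $P$ on the atoms with all masses at least $\kappa/(4n)$,
$$E\sup_{h\in\mathcal H}|(P^\pm-\bar P)h|\leqslant L_1\beta(\mathcal H),\qquad \beta(\mathcal H)\leqslant(30/\kappa)\,\mathcal E_n(P,\mathcal H).\tag{A4}$$

The first inequality uses two published theorems. In both, $L$ is universal and $G$ is a standard Gaussian vector.

- By Bednorz & Latała (2014), every bounded set $T$ of vectors is contained in a sum $T_1+T_2$ such that $\sup_{T_1}\|t\|_1$ and $E\sup_{T_2}\langle t,G\rangle$ are each at most $LE\sup_T\langle t,\epsilon\rangle$.
- By the majorizing measure theorem (Talagrand, 1987), if $Ee^{\langle s,X\rangle}\leqslant e^{\lambda^2\|s\|^2/2}$ for all $s$, then $E\sup_{T_2}\langle t,X\rangle\leqslant L\lambda E\sup_{T_2}\langle t,G\rangle$.

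If also $\|X\|_\infty\leqslant1$, these give
$$E\sup_T\langle t,X\rangle\leqslant(L+L^2\lambda)E\sup_T\langle t,\epsilon\rangle .$$
Let $X$ be the vector of masses of $n(P^\pm-\bar P)$. It is bounded by one and is a linear image of $(v-2\tau,\sigma-2\tau',\sigma'-2\tau')$, under a map whose norm is bounded in terms of $\kappa$ and $\gamma$. It is therefore sub-Gaussian by (A2). Its coordinates sum to zero, so taking $T$ to consist of the vectors $\pm\{h(o_a)-\tilde h\}_a$ proves the first inequality.

For the second, draw $O_1,\dots,O_n$ from $P$. Desymmetrization (van der Vaart & Wellner, 1996, Lemma 2.3.6) gives
$$2n\mathcal E_n(P,\mathcal H)\geqslant E\sup_h\Big|\sum_{l=1}^n\epsilon_l\{h(O_l)-Ph\}\Big| .$$
By Jensen's inequality we may retain only the first occurrence of each atom, and then replace the indicator that it occurs by its probability. That probability is at least $1-e^{-\kappa/4}\geqslant\kappa/5$. By the contraction principle, the right-hand side is at least $\kappa\beta'/5$, where $\beta'=E\sup_h|\sum_a\epsilon_a\{h(o_a)-Ph\}|$. The Cauchy–Schwarz and Khintchine inequalities give $(3n)^{1/2}|\tilde h-Ph|\leqslant2^{1/2}\beta'$ for each $h$. Hence $n\beta(\mathcal H)\leqslant3\beta'$, which proves (A4).

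*Proof of Theorem* 1(i). Take $K=\max(1,600L_1/\kappa)$, and consider a procedure with bias at most $b$ on $\mathcal M_j$ at precision $(n,K)$. Run it with the nonrandom replies $\bar Ph$. If $\beta(\mathcal H)\leqslant30/(\kappa K)$, then (A4) and Markov's inequality show that, with probability at least $0.9$, all replies for $\mathcal H$ are compatible with both $P^+$ and $P^-$.

We show by induction that the union of the queried classes always satisfies this bound on $\beta$. Suppose that it holds before round $l$. Then the earlier replies are compatible with some realization of $P^+$. Definition 1(i) and the second part of (A4), applied to that realization, give the bound after round $l$.

Consequently all replies are compatible with both laws with probability at least $0.9$, and on that event the output satisfies $D_\phi\leqslant2b$. This event intersects the event in (A3), so $b\geqslant(c-33)/(16n)$. Let $c$ increase to $\mathcal C_n(\mathcal F_j,\gamma)$. $\square$

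*Proof of Theorem* 3. Convexity gives $\bar P\in\mathcal M_j$. By (A3) with $\phi=0$, for one fixed sign the random law $P=P^\pm$ satisfies $|\Psi(P)-\Psi(\bar P)|\geqslant(c-33)/(16n)$ with probability at least $0.175$. Draw $P$, and then draw $n$ independent observations from it. Each observation has marginal law $\bar P$.

Put $J=\lceil4/\kappa\rceil$. Since $P\leqslant J\bar P$, the law $\bar P$ is a mixture giving weight $1/J$ to $P$. A sample of size $Jn$ from $\bar P$ therefore contains at least $n$ draws from $P$ with probability at least $1/2$. Symmetrization of the functions $h-\bar Ph$, Jensen's inequality and desymmetrization then give $\mathcal E_n(P,\mathcal H)\leqslant8J\mathcal E_n(\bar P,\mathcal H)$.

Together with (A4), this shows that the mixed sample is $K$-regular for $\bar P$, with $K=8J+30L_1/\kappa$. With probability at least $0.9$, the estimator is thus within $b$ of both $\Psi(P)$ and $\Psi(\bar P)$. Hence $2b\geqslant(c-33)/(16n)$. $\square$

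## APPENDIX B

### *Empirical process bounds and iterative targeting*

*Proof of* (4). Fix $w$ and $z$, and write $x=\gamma\{f(w_i)-z_i\}_i$. Let $x^0$ be the corresponding vector for a nearest member of an empirical $\delta$-net. The exponent in (3) is at most
$$\max_{x^0}(\langle\sigma,x^0\rangle-2\|x^0\|^2)+4n\delta^2+Z,\qquad Z=\sup_f\langle\sigma,x-x^0\rangle .$$
For each $x^0$, $E\exp(2\langle\sigma,x^0\rangle-4\|x^0\|^2)\leqslant1$. Concentration for convex Lipschitz functions of signs gives $\log Ee^{2Z}\leqslant2EZ+Ln\delta^2$, and Dudley's inequality bounds $EZ$ by the integral term in (4). The Cauchy–Schwarz inequality combines these bounds. $\square$

LEMMA 2. *Let $\gamma\leqslant1/16$, and fix functions $z:\mathcal W\to[0,1]$ and $r(o)\in[-1,1]$. For $f\in\mathcal F_j$ put $u=f-z$, and let $h_u$ be either $ru$ throughout or $ru^2/2$ throughout. Under independent sampling from any $P$, with probability at least $1-4e^{-t}$,*
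$$|(P_n-P)h_u|\leqslant16\gamma Pu^2+\frac{4\{\mathcal C_n(\mathcal F_j,\gamma)+t\}}{\gamma n}\qquad(f\in\mathcal F_j).$$

*Proof.* For either sign, let $Z=\sup_f\{\pm(P_n-P)h_u-4\gamma(P+P_n)u^2\}$. Introduce an independent copy of the sample and exchange corresponding observations at random. Jensen's inequality and convexity give
$$Ee^{\gamma nZ/2}\leqslant E\sup_f\exp\sum_i\{\gamma\sigma_ih_u(O_i)-4\gamma^2u^2(W_i)\}.$$
Each $h_u(O_i)$ is a 1-Lipschitz function of $u(W_i)$ that vanishes at zero. The contraction lemma (Boucheron et al., 2013, Lemma 11.7) states that, for such a function $\varphi$, any bounded $T\subset\mathbb R^2$ and any convex nondecreasing $F$,
$$E F\big[\sup_T\{t_1+\sigma_1\varphi(t_2)\}\big]\leqslant EF\big\{\sup_T(t_1+\sigma_1t_2)\big\}.$$
Applying it to one coordinate at a time replaces $h_u(O_i)$ by $u(W_i)$. Hence $Ee^{\gamma nZ/2}\leqslant\exp\mathcal C_n(\mathcal F_j,\gamma)$.

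Put $\zeta=2\{\mathcal C_n(\mathcal F_j,\gamma)+t\}/(\gamma n)$. With probability at least $1-4e^{-t}$, we have $Z\leqslant\zeta$ for both signs, both for $h_u$ and for $u^2/2$. The bound for $u^2/2$ gives $P_nu^2\leqslant3Pu^2+4\zeta$. Substitution into the bound for $h_u$ gives $|(P_n-P)h_u|\leqslant16\gamma Pu^2+2\zeta$. $\square$

LEMMA 3. *Let $P_0\in\mathcal M_j$ and $\gamma=\kappa/128$. Let $\hat f_j$ minimize the average of the $j$th loss in (5) over $n$ independent observations, to within $1/n$. With probability at least $1-8e^{-t}$,*
$$nP_0(\hat f_j-f_{j,0})^2\leqslant L(\kappa)\{\mathcal C_n(\mathcal F_j,\gamma)+t+1\}.$$

*Proof.* Put $u=f-f_{j,0}$, and let $r$ be the $j$th residual evaluated at $f_{j,0}$. The excess loss is $Au^2-2ru$, and its expectation is at least $\kappa P_0u^2$. By Lemma 2, its empirical average differs from its expectation by at most $64\gamma P_0u^2+16(\mathcal C_n+t)/(\gamma n)$, simultaneously for all $f$. At $\hat f_j$ the empirical average is at most $1/n$, and $64\gamma=\kappa/2$. $\square$

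*Proof of Theorem* 1(ii). Put $\mathcal C=\max_j\mathcal C_n(\mathcal F_j,\gamma)$, $N=6(2n/\kappa+1)$ and
$$b=8K\{\mathcal C+\log(4N)+1\}/(\gamma n).$$
Suppose that the replies are compatible with $P_0\in\mathcal M_j$.

In Step 3, $2s(u)(a+1)$ lies between $P_0u^2$ and $P_0u^2+4s(u)$. The new value of $s(u)$ therefore lies between $\theta P_0u^2+b$ and $\theta P_0u^2+b+s(u)/2$. The lower bound also holds initially, and at the end of Step 3,
$$\theta P_0u^2+b\leqslant s(u)\leqslant2\theta P_0u^2+3b.\tag{A5}$$

If Step 5 is reached, then $\eta P_0(r_ku)\geqslant s(u)$. By (1), the update reduces $P_0\{g_0(f_{k,0}-f_k)^2\}$ by at least
$$2\theta s(u)-\theta^2P_0u^2\geqslant2\theta b,$$
and truncation can only reduce it further. The two risks initially sum to at most $1/2$. There are thus at most $1/(4\theta b)\leqslant2n/\kappa$ updates, and the procedure stops in Step 4.

At that point, (A5) gives $|P_0(r_ku)|\leqslant6\theta P_0u^2+9b$ for $u=f_{j,0}-f_j$ and both values of $k$. Taking $k=j$ and using (1) yields $P_0u^2\leqslant36b/\kappa$. Taking $k=3-j$ and using (2) then yields $|P_0\phi_f-\psi_0|\leqslant36b/\kappa$.

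It remains to verify Definition 1(i). Fix any partial run with compatible replies. Every function queried up to and including the next round has the form $h_u/s$ with $s\geqslant\theta P_0u^2+b$. The numerators belong to at most $N$ classes of the type in Lemma 2. A union bound and integration over $t$ show that the union $\mathcal H$ of the queries satisfies
$$\mathcal E_n(P_0,\mathcal H)\leqslant\frac{16\gamma}{\theta}+\frac{4\{\mathcal C+\log(4N)+1\}}{\gamma nb}=\frac1K.\qquad\square$$

## APPENDIX C

### *Behaviour of the sequential estimator*

*Proof of Theorem* 2. The map $v_i$ is continuous. By Brouwer's theorem, the map sending $p$ to the Euclidean projection of $p+v_i(p)$ onto $\mathcal P$ has a fixed point, and every fixed point solves Step 2. We take the lexicographically smallest solution.

Condition on the initial fits and all covariates. If $(A_i,Y_i)$ had law $p$, both residuals would have mean zero and lie in $[-1,1]$. Each $S_i^{jk\eta}$ is convex in its $i$th residual. Its mean would therefore be at most its mean under a uniform sign, which is $S_{i-1}^{jk\eta}$. Hoeffding's lemma gives the corresponding inequality for $T_i^{jk\eta}$. By Step 2,
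$$\langle v_i(p),p'\rangle\leqslant\langle v_i(p),p\rangle\leqslant V_{i-1}\qquad(p'\in\mathcal P).$$
Since $V_i$ is convex in $Y_i$, its true conditional mean can only increase if $Y_i$ is replaced by a binary outcome with the same conditional mean. The resulting law belongs to $\mathcal P$. Hence $V_i$ is a supermartingale under $P_0$, and $\log V_n\leqslant t$ except with probability $16e^{-t}$.

Put $\delta_i=(f_{j,0}-\hat f_j)(W_i)$ and $\mathcal C=\mathcal C_n(\mathcal F_j,\gamma)$. Because $f_{j,0}\in\mathcal F_j$,
$$\log S_n^{jk\eta}\geqslant\gamma\eta\sum_ir_{ki}\delta_i-4\gamma^2\sum_i\delta_i^2-\mathcal C,$$
while
$$\log T_n^{jk\eta}=\gamma\eta\sum_ir_{ki}(d_i-\delta_i)-\gamma^2\sum_i(d_i-\delta_i)^2 .$$
Adding these relations shows that, when $\log V_n\leqslant t$,
$$\gamma\Big|\sum_ir_{ki}d_i\Big|\leqslant2t+\mathcal C+6\gamma^2\sum_i\delta_i^2+2\gamma^2\sum_id_i^2\qquad(k=1,2).\tag{A6}$$

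By (1), $r_{ji}d_i$ has conditional mean at least $\kappa d_i^2$. Hoeffding's lemma and Markov's inequality give, except with probability $e^{-t}$,
$$\gamma\kappa\sum_id_i^2\leqslant\gamma\sum_ir_{ji}d_i+\tfrac12\gamma^2\sum_id_i^2+t.\tag{A7}$$
Averaging over the covariates, $E\exp\sum_i\delta_i^2\leqslant e^{2\Gamma}$, since $e^y\leqslant1+2y$ on $[0,1]$. Thus $\sum_i\delta_i^2\leqslant2\Gamma+t$ except with probability $e^{-t}$.

Since $5\gamma/2\leqslant\kappa/2$, combining (A7) with (A6) for $k=j$ bounds $\sum_id_i^2$ by $L(\mathcal C+\Gamma+t)$. Then (A6) for $k=3-j$ gives a bound of the same form for $R_n=-\kappa^{-1}\sum_ir_{3-j,i}d_i$. Finally, (2) gives the stated decomposition, with
$$M_n=\sum_i\{\phi_{f_i^{(j)}}(O_i)-\bar Q_0(W_i)\},$$
where $f_i^{(j)}$ is $(f_{1i},f_{2i})$ with its $j$th component replaced by $f_{j,0}(W_i)$. $\square$

*Proof of Corollary* 2. We first show that $\mathcal C_m(\mathcal F_j,\gamma)\leqslant\bar C$ for $m\leqslant n$. Extend a design of length $m$ by $n-m$ copies of $w_1$, with a common centre in $\{0,1/n,\dots,1\}$. For each $f$, one of these centres is within $1/n$ of $f(w_1)$, and the added terms in (3) then sum to at least $-5$. Summing over the $n+1$ centres proves the claim.

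Take any sequence of laws allowed in the corollary. By Lemma 3, the correctly specified initial fit satisfies $mP_0(\hat f_j-f_{j,0})^2\leqslant B\bar C$ with probability tending to one. Condition on such a fit. The block estimates are independent and identically distributed, and Theorem 2 gives $(ER_m^4)^{1/4}\leqslant LB\bar C=o(m^{1/2})$.

The sum of the other two terms in Theorem 2 has mean zero and fourth moment $O(m^2)$, by the Azuma–Hoeffding inequality. Its variance is at least $m\kappa v_0$, because those terms are uncorrelated and the coefficient of $A_iY_i$ in each martingale difference is at least one.

After centring at $\psi_0$ and multiplying by $m^{1/2}$, a block estimate therefore has bounded fourth moment and variance bounded away from zero. Its mean is $O(B\bar Cm^{-1/2})=o(B^{-1/2})$. Lyapunov's theorem and Chebyshev's inequality for $s_n^2$ show that $B^{1/2}(\psi_n^*-\psi_0)/s_n$ is asymptotically standard normal and that $s_nB^{-1/2}=O_p(n^{-1/2})$. Since the sequence of laws was arbitrary, both conclusions are uniform.

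Now suppose that both classes are correct, and condition on both initial fits satisfying the bound above. By (2), replacing $\phi_{f_i^{(j)}}$ by $\phi_{(f_{1,0},f_{2,0})}$ changes each block sum by a martingale. Theorem 2, applied with $3-j$ in place of $j$, bounds its second moment by $LB\bar C$. Over all blocks, these martingales and the remainders sum to $o_p(n^{1/2})$. Since $Bm/n\to1$, asymptotic linearity follows. $\square$
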